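# A Short Proof of Strong Convergence of a Bregman Shrinking Projection Algorithm for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Kang gave a strongly convergent algorithm, in a reflexive Banach space, for finding a solution of a monotone equilibrium problem that is also a common fixed point of countably many closed, uniformly asymptotically regular, Bregman asymptotically quasi-nonexpansive mappings. We give a short, self-contained proof of their theorem. As in their work, the common solution set is nonempty and bounded, and the asymptotic constants tend to 1 uniformly over the family. The function generating the Bregman distance need only be convex, Gâteaux differentiable, and bounded and totally convex on bounded sets. Their Legendre, coercivity, and uniform Fréchet differentiability hypotheses are not used.

## 1. Introduction

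Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $E$. We write $F(T)$ for the set of fixed points of a mapping $T:K\to K$. For a bifunction $g:K\times K\to\mathbb R$, the solutions of the equilibrium problem form the set

$$\mathrm{EP}(g)=\{v\in K: g(v,y)\ge 0\ \text{ for all } y\in K\}.$$

Building on the hybrid method of Nakajo and Takahashi [1], Takahashi et al. [2] approximated a fixed point of a nonexpansive mapping in a Hilbert space by projecting one point $x$ onto shrinking sets:

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x.
\end{aligned}
$$

Reich and Sabach [3] carried such schemes over to Bregman distances in reflexive spaces. In 2013, Wang and Kang [4, Theorem 7] treated an equilibrium problem together with a countable family of Bregman asymptotically quasi-nonexpansive mappings. Their proof rests on six lemmas. It shows that the iterates form a Cauchy sequence and then estimates a chain of differences, using the uniform continuity of the generating function $f$ and of its gradient.

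Related classes of mappings were studied in [5, 6]. A Cauchy argument followed by estimates of differences also appears in the finite-dimensional analysis of Bauschke et al. [7] and in recent work of Uba [8, Theorem 4.4], which relies on uniform continuity of gradients. Another route, due to Kimura and Takahashi [9], obtains the limit from a theorem on projections onto Mosco convergent sets; see [10] for theorems of this kind for Bregman projections.

In this paper we prove the theorem of Wang and Kang, under weaker assumptions on $f$, without a Cauchy argument, a theorem on set convergence, or uniform continuity. There are two simplifications.

First, we choose the limit $p$ in advance, as a common point of nested weakly compact sets. Three one-line inequalities then show that the three sequences in the algorithm tend to $p$.

Second, one equivalence (Lemma 2) does the work of three separate arguments. For general $g$ it gives the resolvent estimate, for $g=0$ it gives the projection inequality, and at the limit it shows that $p\in\mathrm{EP}(g)$. No preliminary study of the solution sets is needed.

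The individual tools are classical. Testing the shrinking sets at the limit point is an idea found in [9] and [7]. Lemma 2 combines the three-point inequality [11] with Minty's argument [12], in the form used for bifunctions by Blum and Oettli [13]. Its existence assertion is known [3], and we prove it by a minimax device familiar from monotone operator theory [14]. Our contribution is the short route through these tools.

## 2. Preliminaries

For a convex, Gâteaux differentiable function $f:E\to\mathbb R$, the Bregman distance is

$$D_f(y,w)=f(y)-f(w)-\langle\nabla f(w),y-w\rangle\ge0 .$$

Expanding the definition gives the three-point identity

$$D_f(y,w)=D_f(y,u)+D_f(u,w)+\langle\nabla f(u)-\nabla f(w),y-u\rangle. \tag{1}$$

The function $f$ is *totally convex on bounded sets* if

$$\nu_f(B,t):=\inf\{D_f(y,w):w\in B,\ \|y-w\|=t\}>0$$

for every nonempty bounded $B\subset E$ and every $t>0$.

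From now on, **$f:E\to\mathbb R$ is convex, Gâteaux differentiable, and bounded and totally convex on bounded sets.** In particular, $f$ is continuous, and $D_f(y,w)>0$ when $y\ne w$. If $D_f(\cdot,w)$ has a unique minimizer on a set $C$, this point is the Bregman projection $\operatorname{proj}^f_Cw$.

We impose the usual conditions on a bifunction $g$ on a closed convex set $C$. For all $x,y,z\in C$:

- (C1) $g(x,x)=0$;
- (C2) $g(x,y)+g(y,x)\le0$;
- (C3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;
- (C4) $g(x,\cdot)$ is convex and lower semicontinuous.

A mapping $T:K\to K$ is *closed* if $y_n\to y$ and $Ty_n\to z$ imply $Ty=z$. It is *uniformly asymptotically regular* if $\sup_{y\in K}\|T^{n+1}y-T^ny\|\to0$. It is *Bregman asymptotically quasi-nonexpansive* with constants $k_n\ge1$, $k_n\to1$, if $F(T)\neq\emptyset$ and

$$D_f(v,T^ny)\le k_nD_f(v,y)\qquad(v\in F(T),\ y\in K,\ n\ge1).$$

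When $k_n\equiv1$, it is *Bregman quasi-nonexpansive*. Requiring the inequality at all asymptotic fixed points is a stronger condition, so that variant is also covered.

Besides elementary convexity and the weak compactness of bounded closed convex subsets of $E$, we quote only von Neumann's theorem [15]. It states that, for a real $m\times m$ matrix $A$ and the simplex $\Delta$ of probability vectors in $\mathbb R^m$,

$$\min_{\lambda\in\Delta}\max_{\mu\in\Delta}\mu^{\mathsf T}A\lambda=\max_{\mu\in\Delta}\min_{\lambda\in\Delta}\mu^{\mathsf T}A\lambda. \tag{2}$$

It is needed only to show that the steps of the algorithm can be carried out.

**Lemma 1.** *The Bregman distance has the following properties.*

(i) *Every set $\{z:D_f(z,w)\le r\}$ is weakly compact.*

(ii) *Every function $D_f(y,\cdot)$ is continuous.*

(iii) *If $y_n\to p$ and $D_f(y_n,w_n)\to0$, then $w_n\to p$.*

*Proof.* (i) The function $D_f(\cdot,w)$ is convex and continuous and vanishes at $w$. Hence $D_f(z,w)\ge\nu_f(\{w\},1)\|z-w\|$ when $\|z-w\|\ge1$. The set is therefore closed, convex, and bounded.

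(ii) For $t\ne0$, the function $q_t(w)=\big(f(w+t(y-w))-f(w)\big)/t$ is continuous. By convexity,

$$\langle\nabla f(w),y-w\rangle=\inf_{t>0}q_t(w)=\sup_{t<0}q_t(w),$$

so the left side is both upper and lower semicontinuous in $w$.

(iii) Fix $\varepsilon>0$ and let $B$ be the union of the closed balls of radius $\varepsilon$ about the $y_n$; this set is bounded. If $\|w_n-y_n\|>\varepsilon$, take $u$ on the segment $[y_n,w_n]$ with $\|u-y_n\|=\varepsilon$. Then $y_n-u$ is a positive multiple of $u-w_n$. By (1) and the monotonicity of $\nabla f$,

$$D_f(y_n,w_n)\ge D_f(y_n,u)\ge\nu_f(B,\varepsilon)>0 .$$

This can hold for only finitely many $n$. ∎

**Lemma 2.** *Let $C\subset E$ be nonempty, closed, and convex, let $g:C\times C\to\mathbb R$ satisfy (C1)–(C4), and let $w\in E$. For $u\in C$, the following are equivalent:*

(a) $g(u,y)+\langle\nabla f(u)-\nabla f(w),y-u\rangle\ge0$ *for all $y\in C$;*

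(b) $g(y,u)+D_f(y,u)+D_f(u,w)\le D_f(y,w)$ *for all $y\in C$;*

(c) $g(y,u)+D_f(u,w)\le D_f(y,w)$ *for all $y\in C$.*

*If $\mathrm{EP}(g)\neq\emptyset$, exactly one $u\in C$ has these properties.*

*Proof.* By (C2) and (1), (a) implies (b), and clearly (b) implies (c). Assume (c) and put $y_t=u+t(y-u)$ for $0<t<1$. By (C1), (C4), and (c),

$$0\le t\,g(y_t,y)+(1-t)g(y_t,u)\le t\,g(y_t,y)+(1-t)\big(D_f(y_t,w)-D_f(u,w)\big).$$

Dividing by $t$ and letting $t\downarrow0$ gives (a), by (C3).

*Uniqueness.* If $u$ and $u'$ satisfy (a), test each inequality at the other point and add. By (C2), $D_f(u,u')+D_f(u',u)\le0$, so $u=u'$.

*Existence.* Put $G(y,z)=g(y,z)+D_f(z,w)-D_f(y,w)$. Condition (c) asks for a point in all the closed convex sets $S_y=\{z\in C:G(y,z)\le0\}$, $y\in C$. For $v\in\mathrm{EP}(g)$, the set $S_v$ lies in $\{z:D_f(z,w)\le D_f(v,w)\}$, so it is weakly compact. It thus suffices to show that any finitely many sets $S_{y_1},\dots,S_{y_m}$ meet.

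The matrix $A=(G(y_j,y_k))_{j,k}$ satisfies $\mu^{\mathsf T}A\mu\le0$ for all $\mu\in\Delta$, by (C2). The right side of (2) is therefore nonpositive, so some $\lambda\in\Delta$ has $(A\lambda)_j\le0$ for every $j$. By convexity, $z=\sum_k\lambda_ky_k$ satisfies $G(y_j,z)\le(A\lambda)_j\le0$ for every $j$. ∎

For $g=0$, condition (c) says that $u$ minimizes $D_f(\cdot,w)$ on $C$. Thus $\operatorname{proj}^f_Cw$ exists, and (b) is the projection inequality.

## 3. Main Results

The following statement contains [4, Theorem 7].

**Theorem 3.** *Let $E$ be a real reflexive Banach space, and let $f:E\to\mathbb R$ be convex, Gâteaux differentiable, and bounded and totally convex on bounded sets. Let $K\subset E$ be nonempty, closed, and convex, and let $g:K\times K\to\mathbb R$ satisfy (C1)–(C4). For $i\ge1$, let $T_i:K\to K$ be closed, uniformly asymptotically regular, and Bregman asymptotically quasi-nonexpansive with constants $k_{i,n}$. Suppose that the numbers $k_n=\sup_ik_{i,n}$ are finite and tend to $1$, and that*

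$$\Omega=\mathrm{EP}(g)\cap\bigcap_{i=1}^\infty F(T_i)$$

*is nonempty and bounded. Let $\alpha_{i,n}\ge0$ satisfy $\sum_{i=1}^n\alpha_{i,n}=1$ for every $n$ and $\liminf_n\alpha_{i,n}>0$ for every $i$. Starting from $x_1=x\in K$, put $M_n=\sup_{v\in\Omega}D_f(v,x_n)$ and define $u_{i,n}\in K$ $(1\le i\le n)$ and $x_{n+1}$ by*

$$
\begin{aligned}
&g(u_{i,n},y)+\langle\nabla f(u_{i,n})-\nabla f(T_i^nx_n),\,y-u_{i,n}\rangle\ge0\quad\text{for all }y\in K,\\
&C_n=\Big\{z\in K:\sum_{i=1}^n\alpha_{i,n}D_f(z,u_{i,n})\le D_f(z,x_n)+(k_n-1)M_n\Big\},\\
&D_n=\bigcap_{j=1}^nC_j,\qquad x_{n+1}=\operatorname{proj}^f_{D_n}x .
\end{aligned}\tag{3}
$$

*Then $\{x_n\}$ is well defined, $\operatorname{proj}^f_\Omega x$ exists, and $x_n\to\operatorname{proj}^f_\Omega x$ strongly.*

*Proof.* First we check that the iteration is well defined. Put $D_0=K$. Suppose that $D_{n-1}$ is a closed convex set containing $\Omega$ and that $x_n=\operatorname{proj}^f_{D_{n-1}}x$, as is the case for $n=1$. Lemma 2(b), applied with the zero bifunction, gives

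$$D_f(z,x_n)+D_f(x_n,x)\le D_f(z,x)\qquad(z\in D_{n-1}). \tag{4}$$

Hence $M_n\le M_1$, and $M_1<\infty$ because $f$ is bounded on the bounded set $\Omega$. Lemma 2 also provides the $u_{i,n}$. For $v\in\Omega$ we have $g(v,u_{i,n})\ge0$, so (b) gives

$$D_f(v,u_{i,n})+D_f(u_{i,n},T_i^nx_n)\le D_f(v,T_i^nx_n)\le k_nD_f(v,x_n). \tag{5}$$

The right side is at most $D_f(v,x_n)+(k_n-1)M_n$, so averaging over $i$ yields $\Omega\subset C_n$. The terms $f(z)$ cancel in the inequality defining $C_n$, leaving a continuous affine constraint. Thus $D_n$ is closed and convex and contains $\Omega$, and the induction continues.

Next we find the limit. Taking $z=x_{n+1}$ and $z\in\Omega$ in (4) shows that $D_f(x_n,x)$ is nondecreasing and that its limit $\ell$ satisfies

$$\ell\le D_f(v,x)\qquad(v\in\Omega). \tag{6}$$

The sets $L_n=\{z\in D_n:D_f(z,x)\le\ell\}$ are decreasing and weakly compact, and $x_{n+1}\in L_n$. Let $p$ be any point of $\bigcap_nL_n$, and fix $i\ge1$ and $v\in\Omega$. For $n\ge i$, we obtain from (4), from $p\in C_n$, and from (5), respectively,

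$$
\begin{aligned}
D_f(p,x_n)&\le\ell-D_f(x_n,x),\\
\alpha_{i,n}D_f(p,u_{i,n})&\le D_f(p,x_n)+(k_n-1)M_1,\\
D_f(u_{i,n},T_i^nx_n)&\le k_nD_f(v,x_n)-D_f(v,u_{i,n}).
\end{aligned}\tag{7}
$$

Apply Lemma 1(iii) to each line in turn. The first right side tends to $0$, so $x_n\to p$. The second then tends to $0$, and $\liminf_n\alpha_{i,n}>0$, so $u_{i,n}\to p$. The third then tends to $0$ by Lemma 1(ii), so $T_i^nx_n\to p$.

Finally, we identify $p$. Uniform asymptotic regularity gives $T_i(T_i^nx_n)\to p$, so $T_ip=p$ because $T_i$ is closed. For $y\in K$, Lemma 2(c) gives $g(y,u_{1,n})\le D_f(y,T_1^nx_n)$. By (C4) and Lemma 1(ii),

$$g(y,p)\le D_f(y,p)\qquad(y\in K).$$

This is condition (c) with $u=w=p$, and the corresponding condition (a) says that $p\in\mathrm{EP}(g)$. Thus $p\in\Omega$. Since $D_f(p,x)\le\ell$, (6) shows that $p$ minimizes $D_f(\cdot,x)$ on $\Omega$. Every minimizer lies in $\bigcap_nL_n$ and is therefore also the limit of $\{x_n\}$. Hence $p=\operatorname{proj}^f_\Omega x$. ∎

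The closedness and convexity of $\Omega$, which are established beforehand in [4], now follow from the theorem.

**Corollary 4.** *Under the assumptions of Theorem 3, $\Omega$ is closed and convex.*

*Proof.* Start (3) at a point $x$ of the closed convex hull of $\Omega$. Every $D_n$ contains $x$, so $x_n=x$ for all $n$. By Theorem 3, $x\in\Omega$. ∎

**Corollary 5.** *Let $E$, $f$, $K$, $g$, and $\alpha_{i,n}$ be as in Theorem 3. Let the mappings $T_i:K\to K$ be closed and Bregman quasi-nonexpansive, and let $\Omega$ be nonempty, possibly unbounded. In (3), replace $T_i^nx_n$ by $T_ix_n$ and delete the term $(k_n-1)M_n$. Then $x_n\to\operatorname{proj}^f_\Omega x$ strongly.*

*Proof.* Repeat the proof of Theorem 3 with these changes and $k_n=1$. The numbers $M_n$ no longer occur. From (7) we get $x_n\to p$ and $T_ix_n\to p$, so closedness alone gives $T_ip=p$. The rest is unchanged. ∎

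**Remark 6.** The inclusion $\Omega\subset C_n$ and the deduction of $T_ip=p$ from $T_i^nx_n\to p$ are as in [4]. The choice of $p$ and the three lines of (7) replace the Cauchy argument and the successive estimates in [4, (37)–(58)]. Lemma 1(iii) does not assume that $\{w_n\}$ is bounded, so no preliminary bounds on $\{u_{i,n}\}$ or $\{T_i^nx_n\}$ are required.
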